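\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\vol}{vol}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\g{\gamma}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Private sampling for every dataset]{Private sampling for every dataset:\\ noiseless synthetic data of full size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Private sampling generates synthetic data by fitting a density to the statistics of the true data and drawing independent records from it. The statistics are not perturbed, so privacy must come from the sampling alone. Boedihardjo, Strohmer and Vershynin showed that about $\sqrt n/N$ records can be released in this way when $N$ marginals are to be preserved and the $n$ true records come from a bounded density on the Boolean cube. We show that private sampling works for every dataset and every $N$-dimensional space of statistics on any finite domain, and that it can release all $n$ records. Our density has exactly the statistics of the true data together with $O(N^2\e^{-2}\log n\log(1/\delta))$ phantom records, and $n$ independent draws from it are $(\e,\delta)$-differentially private. At a polylogarithmic cost the phantoms can be fixed in advance, so that subtracting them removes all bias. For pure privacy and $k$ draws, $4Nk/\e$ phantoms suffice, and this order is optimal for marginals of any fixed dimension $d\ge2$. The main tool is an identity for the minimizer of a random nonnegative statistic.
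\end{abstract}

\maketitle

\section{Introduction}

An institution that cannot publish its records may publish synthetic ones. The usual statistical recipe is to fit a distribution that reproduces selected features of the data and to draw a fresh sample from it. This recipe has no privacy guarantee, so differentially private methods insert one more step and perturb the features before the fit. The perturbed features may belong to no distribution at all, and forcing them back to consistency introduces bias, most visibly in small subpopulations.

Boedihardjo, Strohmer and Vershynin \cite{BSV} proposed to omit the perturbation. Sampling is random already, and it protects individuals if the fitted density depends weakly enough on each of them. They called this \emph{private sampling} and carried it out for low-dimensional marginals on the Boolean cube. Their result has two limitations. Accuracy is guaranteed only for data drawn from a density bounded by a constant multiple of the uniform one. And from $n$ true records, fewer than $\sqrt n$ synthetic records can be released. Pierquin, Zimmermann and Boussard \cite{PZB} evaluated these bounds on four standard datasets and found that they do not permit even one record.

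One would like to know whether these limitations belong to the idea itself:

\medskip
\centerline{\em Can sampling alone protect an arbitrary dataset in a release of full size?}
\medskip

We prove that it can, for any family of statistics on any finite domain. The price is that the density matches the statistics of the true data together with a few additional, phantom, records. Their number is logarithmic in $n$, quadratic in the number of linearly independent statistics, and independent of the size of the domain. The resulting bias, of order $\log n/n$, is negligible beside the sampling error $1/\sqrt n$. We also find the exact order of the number of phantoms that pure privacy requires for marginals.

\section{Synthetic data and differential privacy}

\begin{definition}[Differential privacy, see \cite{DR}]
A randomized map $\mathcal M$ is $(\e,\delta)$-differentially private if
$\mathbb P\{\mathcal M(X)\in O\}\le e^\e\,\mathbb P\{\mathcal M(X')\in O\}+\delta$
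for all events $O$ and all datasets $X,X'$ of size $n$ that differ in one record. If $\delta=0$, the privacy is called pure and $\mathcal M$ is called $\e$-differentially private.
\end{definition}

Most provable methods for synthetic data fit a distribution to noisy statistics; see \cite{Barak,HLM} and, for a recent treatment, \cite{DHZ}. The errors caused by requiring the output to consist of valid records are studied in \cite{Abowd}. Ullman and Vadhan \cite{UV} showed that, under cryptographic assumptions, no algorithm running in time polynomial in $p$ produces private synthetic data with accurate two-dimensional marginals for all datasets in $\{0,1\}^p$.

The classical noiseless method adds pseudo-counts to every point of the domain and resamples \cite{Mach,WZ}. It applies to all datasets, but the number of pseudo-counts is proportional to the size of the domain, which is $2^p$ for the cube. The Dirichlet process version in \cite{MBFL} avoids this dependence and has $\delta$ of order $k/n$ for $k$ released records. Another line of work privately samples from an approximation to an unknown distribution in a given class, such as product or Gaussian distributions \cite{RSSS,GHKM,CN}. The closest result to ours is \cite[Theorem~3.5]{BSV}. It treats the $N=\binom p{\le d}$ marginals of dimension at most $d$, for data with bounded density, and allows $k\lesssim\e\sqrt n/N$ under pure privacy.

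\section{Main results}

Let $\Omega$ be a finite set, and let $V$ be a linear space of functions on $\Omega$ that contains the constants. We call its elements \emph{statistics} and put $N=\dim V\ge2$. For marginals up to dimension $d$, one takes the polynomials of degree at most $d$ on $\{-1,1\}^p$.

All measures on $\Omega$ are nonnegative, and $\one_y$ is the unit mass at $y$. We write $\nu(F)=\sum_y\nu(y)F(y)$ and $|\nu|=\nu(1)$, and
$$
\nu\equiv\nu'\quad\text{means that}\quad\nu(F)=\nu'(F)\ \text{ for all }F\in V.
$$
A dataset $X=(x_1,\dots,x_n)$ is identified with the measure $\sum_i\one_{x_i}$. Throughout, $n\ge2$, $0<\e\le1$ and $0<\delta\le1/2$. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(nNk/\e\delta)$.

\begin{definition}[Phantom records]
A \emph{rule with $\tau$ phantoms} is a deterministic map that assigns to every dataset $X\in\Omega^n$ a probability density $h_X$ on $\Omega$ such that
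$$
(n+|\nu_X|)\,h_X\equiv X+\nu_X\qquad\text{for some measure $\nu_X$ with }|\nu_X|\le\tau .
$$
The synthetic data consist of $k$ independent draws from $h_X$.
\end{definition}

Thus the statistics of $h_X$ are those of the data, shrunk by a fraction at most $\tau/n$ toward another distribution. Some shrinkage is unavoidable, as in \cite{BSV}, because a cell may be empty in one dataset and occupied in the next. For every statistic $0\le F\le1$ the definition gives
\begin{equation}\label{eq:acc}
(1-\tau/n)\,X(F)\le n\,h_X(F)\le X(F)+\tau .
\end{equation}
If $k=n$ and $F$ is the indicator of a subpopulation, the middle term is its expected synthetic count. So no such subpopulation, however small, is undercounted on average by more than the fraction $\tau/n$.

\begin{theorem}[Private sampling at full size]\label{thm:main}
For all $\Omega,V,n,k,\e,\delta$ there is a rule with
$$
\tau\le C\log(1/\delta)\Big(\frac N\e+\frac kn\cdot\frac{N^2\log n}{\e^2}\Big)
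$$
phantoms such that $k$ independent draws from $h_X$ are $(\e,\delta)$-differentially private.
\end{theorem}

\begin{theorem}[Pure privacy]\label{thm:pure}
For all $\Omega,V,n,k,\e$ there is a rule with $\tau=4Nk/\e$ phantoms such that $k$ independent draws from $h_X$ are $\e$-differentially private. Moreover, $nh_X\equiv X$ whenever
\begin{equation}\label{eq:anon}
X(F)\ge\tau\max F\qquad\text{for all nonnegative }F\in V.
\end{equation}
\end{theorem}

Condition \eqref{eq:anon} says that the statistics cannot single out a group of fewer than $\tau$ records. The next result gives two separate refinements.

\begin{theorem}[Zero bias; polynomial time]\label{thm:var}\
\begin{enumerate}[(a)]
\item There are rules whose phantom measure $\nu$ does not depend on $X$, with $\tau=\tilde O(Nk/\e)$ for $\e$-differential privacy and $\tau=\tilde O(N/\e+kN^2/n\e^2)$ for $(\e,\delta)$-differential privacy.
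\item There is a rule with $\tau=\tilde O(N/\e+kN^5/n\e^2)$ whose $k$ draws are $(\e,\delta)$-differentially private and can be generated, up to total variation error $\zeta$, in time polynomial in $|\Omega|$, $n$, $k$, $1/\e$, $\log(1/\delta\zeta)$ and the bit length of a rational basis of $V$.
\end{enumerate}
\end{theorem}

In part (a) the measure $\nu$ can be published. For a synthetic record $Y$, the quantity $(n+|\nu|)F(Y)-\nu(F)$ is then an exactly unbiased estimate of $X(F)$, for every dataset and every statistic.

\subsection{Optimality}

Theorem~\ref{thm:pure} has the right order for marginals. Up to logarithms of $|\Omega|$, the dimension $N$ is also the right parameter for every other family.

\begin{theorem}[Lower bounds for pure privacy]\label{thm:lower}
Consider a rule with $\tau$ phantoms whose $k$ draws are $\e$-differentially private.
\begin{enumerate}[(a)]
\item Let $V$ be the space of polynomials of degree at most $d$ on $\{-1,1\}^p$, where $d\ge2$ and $p\ge p_0(d)$. For every $n\ge Nk/\e$ we have $\tau\ge c_d\,Nk/\e$.
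\item For every $\Omega$ and $V$ with $N\ge C\log|\Omega|$ there is an $n$ for which every such rule has $\tau\ge cNk/(\e\log^2|\Omega|)$.
\end{enumerate}
\end{theorem}

The best selection rule in the $L^\infty$ metric was left undetermined in \cite[Section~10.1]{BSV}. Theorems~\ref{thm:pure} and \ref{thm:lower}(a) settle the version of this problem that governs pure privacy on arbitrary data: the best $L^\infty$ sensitivity of $\log h_X$ has order $N/\tau$, for fixed $d$ and $N\lesssim\tau\lesssim n$.

Call a rule \emph{oblivious} if $h_X$ depends on $X$ only through its statistics. The rule of Theorem~\ref{thm:pure} is oblivious, as are log-linear fits and the rule of \cite{BSV} with its reduced space fixed.

\begin{proposition}[Lower bounds for approximate privacy]\label{prop:lower}
Let $\e\le1/4$ and $\delta\le\min(\e^2,1/4n)$. Consider a rule with $\tau\le n/10$ phantoms whose $k$ draws are $(\e,\delta)$-differentially private.
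\begin{enumerate}[(a)]
\item If $V=\R^\Omega$ and $\tau\ge N$, then $\tau\ge c\,(N/\e+kN/n\e^2)$.
\item For each $n$ and $\tau\ge1$ there are $\Omega,V$ with $|\Omega|=4$ and $N=3$ on which such a rule can be oblivious only if $\tau\ge c\sqrt k/\e$.
\end{enumerate}
\end{proposition}

By part (a), Theorem~\ref{thm:main} is optimal in $k$, $n$ and $\e$ up to logarithms, and also in $N$ when $k\le\e n/N$. For $k=n$ a factor $N$ separates the bounds, and we have not closed this gap.

\subsection{Two obstacles}

The first obstacle is to choose, among all densities with prescribed statistics, one whose \emph{logarithm} is insensitive to each record. We take the law of the minimizer of a random nonnegative statistic. A translation argument shows that this law has the required statistics exactly, and a scaling argument bounds its sensitivity.

The second obstacle is Proposition~\ref{prop:lower}(b). For $k=n$, an oblivious rule may need $\sqrt n$ phantoms, which is as large as the sampling error. We must therefore look at the individual records. We peel the data into $\log n$ layers, starting from the bulk and ending with the outliers. A layer that reacts strongly to one record is small, so it supplies few synthetic records.

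\subsection{Algorithm}

Algorithm~\ref{alg} makes one draw from the density of Theorem~\ref{thm:main}. Here $V_+$ is the cone of nonnegative statistics, and $\pi$ is the counting measure on $N$ public points chosen in Lemma~\ref{lem:anchor}.

\begin{algorithm}[h!]
\caption{One synthetic record}\label{alg}
\raggedright
{\bf Input:} a fresh copy of the true data $X$; a parameter $0<\g\le1/2$. Put $L=\lceil\log_2n\rceil$ and $\g_\ell=2^{\ell-L}\g$.
\begin{enumerate}[1.]
\item For $\ell=0,\dots,L-1$, draw $F\in V_+$ with density proportional to
$$\exp\Big(-\sum_{x\in X}\min\big(F(x),\g_\ell/2\big)-\pi(F)/n\Big).$$
Delete from $X$ the records with $F(x)<\g_\ell/2$. Let $s_\ell=\argmin F$, and let $w_\ell$ be $N/n$ plus the number of records just deleted.
\item Draw $F\in V_+$ with density proportional to $\exp(-X(F)-(2N/\g)\max F)$. Let $s_L=\argmin F$ and $w_L=|X|+2N/\g$.
\end{enumerate}
{\bf Output:} the point $s_\ell$, with probability proportional to $w_\ell$.
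\end{algorithm}

\subsection{Further remarks}

The word noiseless has the meaning it has in \cite{BSV}: the records are independent draws from a density determined by the data. The auxiliary random variables in our constructions serve only to define and to sample this density, and none is shared between two records. We do not claim better accuracy than noise addition can give. Also, on the cube our algorithms take time at least exponential in $p$, while that of \cite{BSV} is polynomial for fixed $d$. By \cite{UV}, time polynomial in $p$ cannot be expected for arbitrary data.

Several ingredients have a history. For linear potentials, Lemma~\ref{lem:id} is the construction of Wachspress coordinates \cite{Wach,Warren} from the polar polytope \cite{JSWD}. Our random statistics are instances of the exponential mechanism \cite{MT}. The homogeneous ones resemble the $K$-norm mechanism \cite{HT}, and the truncated ones resemble selection by Tukey depth \cite{KSS}. To our knowledge, the use of the minimizer for privacy and the peeling argument are new.

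\section{The minimizer of a random statistic}

In Sections~4--8 we assume that $V$ separates the points of $\Omega$. This loses nothing, since points on which all statistics agree can be merged. Then almost every $F\in V$ has a unique minimizer and a unique maximizer.

Fix a hyperplane $V_0\subset V$ complementary to the constants, and write $F^\circ=F-\min F$. By Fubini's theorem, the bijection
$$
V_0\times[0,\infty)\to V_+,\qquad(f,t)\mapsto f^\circ+t,
$$
carries $df\,dt$ to a Lebesgue measure $dF$ on $V_+$.

A \emph{potential} is a continuous piecewise affine function $\psi$ on $V$, with finitely many pieces, that is bounded below on $V_+$ by a positive multiple of $\max F$. Let $Z_\psi=\int_{V_+}e^{-\psi}\,dF$, and let $P_\psi$ be the probability measure on $V_+$ with density $e^{-\psi}/Z_\psi$. Define a measure on $\Omega$ by
\begin{equation}\label{eq:B}
B_\psi(y)=\frac1{Z_\psi}\int_{\{f\in V_0:\ \argmin f=y\}}e^{-\psi(f^\circ)}\,df .
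\end{equation}
We write $\partial_G$ for the derivative in the direction $G\in V$. In particular, $\partial_1$ is the derivative in the direction of the constant function $1$.

\begin{lemma}[Minimizer identity]\label{lem:id}
Let $F$ have law $P_\psi$. For all $y\in\Omega$ and $G\in V$,
$$
B_\psi(y)=\E\big[\partial_1\psi(F)\,\one_{\{\argmin F=y\}}\big]
\qquad\text{and}\qquad
B_\psi(G)=\E\,\partial_G\psi(F).
$$
\end{lemma}

\begin{proof}
The minimizer of $f^\circ+t$ does not depend on $t$, and
$$\int_0^\infty(\partial_1\psi\cdot e^{-\psi})(f^\circ+t)\,dt=e^{-\psi(f^\circ)}.$$
This gives the first formula. For the second, write $G$ as $g\in V_0$ plus a constant. Then $(f+sG)^\circ=(f+sg)^\circ$, so by translation invariance
$$
\int_{V_0}\int_0^\infty\exp\big(-\psi((f+sG)^\circ+t)\big)\,dt\,df
$$
does not depend on $s$. If $f$ has a unique minimizer $y$, then $(f+sG)^\circ=f^\circ+s\,(G-G(y))$ for small $s$. For $|s|\le1$ the integrand is Lipschitz in $s$, with a constant that decays exponentially in $(f,t)$. Hence we may differentiate under the integral at $s=0$, and we get
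$$
\E\big[\partial_G\psi(F)-G(\argmin F)\,\partial_1\psi(F)\big]=0 .
$$
Now apply the first formula.
\end{proof}

We also need a classical fact.

\begin{lemma}[Anchor points]\label{lem:anchor}
There are $a_1,\dots,a_N\in\Omega$ and $G_1,\dots,G_N\in V$ with $\|G_i\|_\infty\le1$ such that $F=\sum_iF(a_i)G_i$ for all $F\in V$. In particular, $\pi=\sum_i\one_{a_i}$ satisfies $\max F\le\pi(F)$ on $V_+$.
\end{lemma}

\begin{proof}
Take a basis $(F_j)$ of $V$, choose the points to maximize $|\det(F_j(a_i))|$, and use Cramer's rule.
\end{proof}

\section{Selection rule}\label{s:selection}

We shall apply our constructions to parts of the true data. So we consider all datasets of size at most $n$, and call two of them \emph{neighbors} if they differ by adding, deleting or replacing one record. A family of measures, or of nonnegative numbers, $(H_X)$ is \emph{$\g$-stable} if $H_X\le e^\g H_{X'}$ for all neighbors. Sums of $\g$-stable families are $\g$-stable. Under products and quotients the parameters add.

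\begin{lemma}[Scaling]\label{lem:scale}
Let $(\psi_X)$ be positively homogeneous potentials with $\psi_{X'}\le(1+a)\psi_X$ on $V_+$ for all neighbors. Then the integral of $e^{-\psi_X}$ over any cone in $V_+$, and the integral of $e^{-\psi_X(f^\circ)}$ over any cone in $V_0$, are $Na$-stable. Consequently $B_{\psi_X}$, its normalization $B_{\psi_X}/|B_{\psi_X}|$, and the law of the direction of $F\sim P_{\psi_X}$ are $2Na$-stable.
\end{lemma}

\begin{proof}
Over a measurable cone in a space of dimension $j\le N$, a change of scale gives
$\int e^{-\psi_{X'}}\ge\int e^{-(1+a)\psi_X}=(1+a)^{-j}\int e^{-\psi_X}$.
The quantities in the last sentence are quotients of such integrals.
\end{proof}

\begin{proposition}[Basic rule]\label{prop:basic}
Let $\psi_X(F)=X(F)+\tau\max F$. Then $B_{\psi_X}$ is $(2N/\tau)$-stable, and $B_{\psi_X}\equiv X+\nu_X$ with $|\nu_X|=\tau$.
\end{proposition}

\begin{proof}
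On $V_+$ we have $|X(F)-X'(F)|\le\max F\le\psi_X(F)/\tau$, so Lemma~\ref{lem:scale} applies with $a=1/\tau$. Since $\partial_G\psi_X(F)=X(G)+\tau G(\argmax F)$, Lemma~\ref{lem:id} gives the claim with $\nu_X=\tau\E\one_{\argmax F}$.
\end{proof}

A small change makes the phantoms disappear when they are not needed. For use in Section~\ref{s:time} we allow weights $\omega:\Omega\to(0,1]$, and write $M(F)=\max_y\omega(y)F(y)$.

\begin{proposition}[Refined rule]\label{prop:refined}
Let $\tau\ge1$. For datasets supported on $\{\omega=1\}$, put
$$
\psi_X(F)=X(F)+\max\big(X(F),\tau M(F)\big),\qquad
S_X=\{F\in V_+:\ X(F)<\tau M(F)\},
$$
and $h_X=B_{\psi_X}/|B_{\psi_X}|$. Then $h_X$ and the law of the direction of $F\sim P_{\psi_X}$ are $(4N/\tau)$-stable. Moreover, $(|X|+|\nu_X|)h_X\equiv X+\nu_X$, where
\begin{equation}\label{eq:nu}
|\nu_X|\le\tau\,\E\big[\one_{S_X}(F)\,\omega(y^*)\big],\qquad y^*=\argmax(\omega F).
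\end{equation}
\end{proposition}

\begin{proof}
On $V_+$ we have $|\psi_X-\psi_{X'}|\le2M\le2\psi_X/\tau$, so Lemma~\ref{lem:scale} applies with $a=2/\tau$. Almost everywhere, $\partial_G\psi_X$ equals $X(G)+\tau\omega(y^*)G(y^*)$ on $S_X$ and $2X(G)$ off $S_X$. By Lemma~\ref{lem:id},
$$
B_{\psi_X}\equiv\big(2-P_{\psi_X}(S_X)\big)X+\tau\E\big[\one_{S_X}(F)\,\omega(y^*)\one_{y^*}\big].
$$
Divide by $2-P_{\psi_X}(S_X)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Use Proposition~\ref{prop:refined} with $\omega=1$ and $\tau=4Nk/\e$. The density $h_X$ is $(\e/k)$-stable, so its $k$-fold product is $\e$-stable; this is \cite[Lemma~3.3]{BSV}. Under \eqref{eq:anon} the set $S_X$ is empty, so $\nu_X=0$.
\end{proof}

\begin{remark}[Sampling]
By homogeneity, this $h_X$ is the law of $\argmin f$ for $f$ uniform in $\{f\in V_0:\psi_X(f^\circ)\le1\}$. This set is a convex body, because $X(f)-n\min f$ and $\max f-\min f$ are convex.
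\end{remark}

\begin{remark}[No phantoms for random data]
Let the records be independent with any law $\mu$ of full support. By compactness, $\mu(F)\ge\alpha\max F$ on $V_+$ for some $\alpha>0$. By Lemma~\ref{lem:anchor},
$|X(F)/n-\mu(F)|\le\max F\cdot\sum_i|X(G_i)/n-\mu(G_i)|$ on $V_+$,
and the sum has mean at most $N/\sqrt n$. So if $k\le\alpha\e n/8N$, the statistics are matched exactly with probability at least $1-2N/(\alpha\sqrt n)$.
\end{remark}

\section{Peeling}

For $A\subset\Omega$, let $X_A$ consist of the records of $X$ that lie in $A$.

\begin{definition}
A \emph{peeling step} of level $\g$ and cost $\Lambda$ consists of a $\g$-stable law $Q_X$ of a random set $A\subset\Omega$ and a $\g$-stable measure $H_X$ on $\Omega$ such that
$$
\E|X_{A^c}|\le\Lambda/\g
\qquad\text{and}\qquad
H_X\equiv\E X_A+\sigma_X,\quad|\sigma_X|\le N/n,
$$
for some measure $\sigma_X$.
\end{definition}

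In Section~\ref{s:selection}, stability was paid for with about $N/\g$ phantoms. A peeling step pays by setting true records aside, and these can be dealt with later.

\subsection{One step}

\begin{lemma}[Truncated potential]\label{lem:peel}
For every $\g>0$ there is a peeling step of level $\g$ and cost $2N\log(1+n^2)$, with $\sigma_X=\pi/n$.
\end{lemma}

\begin{proof}
Put
$$
T_X(F)=\sum_{x\in X}\min\big(F(x),\g/2\big),\qquad\psi_X=T_X+\pi/n .
$$
Draw $F\sim P_{\psi_X}$, and let $A=\{F<\g/2\}$ and $H_X=B_{\psi_X}$. For neighbors, $|\psi_X-\psi_{X'}|\le\g/2$ on $V_+$. Hence $P_{\psi_X}$ and, by \eqref{eq:B}, $H_X$ are $\g$-stable. Since $\partial_G\psi_X(F)=X_A(G)+\pi(G)/n$ almost everywhere, Lemma~\ref{lem:id} gives $H_X\equiv\E X_A+\pi/n$.

Let $Z_0=\int_{V_+}e^{-\pi(F)/n}\,dF$. By Lemma~\ref{lem:anchor}, $T_X\le n\pi$ on $V_+$, so a change of scale gives $Z_{\psi_X}\ge(1+n^2)^{-N}Z_0$. By Jensen's inequality,
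$$
\frac\g2\,\E|X_{A^c}|\le\E T_X(F)\le\log\E e^{T_X(F)}=\log\frac{Z_0}{Z_{\psi_X}}\le N\log(1+n^2).\qedhere
$$
\end{proof}

\subsection{A cascade of steps}

\begin{proposition}[Cascade]\label{prop:cascade}
Let $0<\g\le1/2$, $L=\lceil\log_2n\rceil$, $\g_\ell=2^{\ell-L}\g$ and $\Lambda\ge N$. Suppose we are given peeling steps $(Q^\ell,H^\ell)$ of level $\g_\ell$ and cost $\Lambda$ for $0\le\ell<L$, and a $\g$-stable family $H^L_X\equiv X+\nu_X$ with $|\nu_X|\le\tau_0\le\Lambda/\g$. Then there is a rule with $\tau_0+N$ phantoms whose $k$ draws are $(\e,\delta)$-differentially private whenever
\begin{equation}\label{eq:gamma}
\g\log(1/\delta)\le c\min\Big(\e,\ \frac{\e^2n}{k\Lambda}\Big).
\end{equation}
If the given phantom measures do not depend on the data, neither does that of the rule.
\end{proposition}

\begin{proof}
Start with $X^0=X$. Given $X^\ell$, draw $A_\ell$ from $Q^\ell_{X^\ell}$, and let $X^{\ell+1}$ consist of the records of $X^\ell$ outside $A_\ell$. Define the deterministic measures
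$$
R^\ell_X=\E H^\ell_{X^\ell}\quad(0\le\ell\le L),\qquad R_X=\sum_{\ell=0}^LR^\ell_X,\qquad h_X=R_X/|R_X|.
$$
Apart from phantoms, $R^\ell_X$ has the statistics of $\E X^\ell-\E X^{\ell+1}$ for $\ell<L$, and $R^L_X$ has those of $\E X^L$. The sum telescopes to $X$. The phantom measures add, and their total mass is at most $LN/n+\tau_0\le N+\tau_0$.

The argument rests on two properties:
\begin{equation}\label{eq:layers}
R^\ell_X\ \text{is $2\g_\ell$-stable},\qquad|R^\ell_X|\le3\Lambda/\g_\ell .
\end{equation}
For the first, fix the sets $A_0,\dots,A_{\ell-1}$. The remainders of two neighbors are equal or neighbors at every stage. So the probability of this sequence of sets, multiplied by $H^\ell_{X^\ell}$, is stable with parameter $\g_0+\dots+\g_\ell\le2\g_\ell$. Now sum over the sequences. For the second, note that $\E|X^\ell|\le\Lambda/\g_{\ell-1}=2\Lambda/\g_\ell$ when $\ell\ge1$, that $|X^0|=n\le1/\g_0$, and that the phantoms of stage $\ell$ have mass at most $\Lambda/\g_\ell$.

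Let $X,X'$ be neighbors of size $n$. By \eqref{eq:layers}, $|R^\ell_{X'}(y)-R^\ell_X(y)|\le4\g_\ell R^\ell_X(y)$. The Cauchy--Schwarz inequality over $\ell$ gives
$$
\sum_y\frac{(R_{X'}(y)-R_X(y))^2}{R_X(y)}\le\sum_{\ell=0}^L16\g_\ell^2\,|R^\ell_X|\le96\,\Lambda\g ,
$$
where $y$ ranges over the common support.

Let $Y\sim h_X$ and $\rho=R_{X'}(Y)/R_X(Y)$. Then $e^{-2\g}\le\rho\le e^{2\g}$. Since $|R_X|\ge n$, we have just shown that $\operatorname{Var}\rho\le96\Lambda\g/n$. The privacy loss of one draw is
$$
\xi=\log\frac{h_X(Y)}{h_{X'}(Y)}=-\log\frac\rho{\E\rho}.
$$
It satisfies $|\xi|\le4\g\le2$, and therefore
$$
\E\xi^2\le C\,\E(e^{-\xi}-1)^2\le C\Lambda\g/n,\qquad
\E\xi=\E(\xi+e^{-\xi}-1)\le C\Lambda\g/n .
$$
By Bernstein's inequality, with probability at least $1-\delta$ the total loss of $k$ draws is at most
$$
C\Big(\frac{k\Lambda\g}n+\sqrt{\frac{k\Lambda\g\log(1/\delta)}n}+\g\log(1/\delta)\Big).
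$$
Under \eqref{eq:gamma} this is at most $\e$, which gives $(\e,\delta)$-differential privacy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Proposition~\ref{prop:cascade} with the steps of Lemma~\ref{lem:peel}, so that $\Lambda=2N\log(1+n^2)$. For $H^L$ take the basic rule of Proposition~\ref{prop:basic} with $\tau_0=2N/\g$. Choose $\g$ to give equality in \eqref{eq:gamma}. Then $\tau_0+N$ obeys the stated bound. \qed

\medskip
The total weight $\sum_\ell w_\ell$ in Algorithm~\ref{alg} is deterministic, and $\E w_\ell\one_{s_\ell}=R^\ell_X$ by the first formula of Lemma~\ref{lem:id}. So the output of the algorithm has law $h_X$.

\section{Public phantoms}

The phantoms in Lemma~\ref{lem:peel} are already independent of the data, so only the last stage must be replaced. We use a theorem of Bizeul and Klartag \cite[Theorem~1.3]{BK}: if $K,T\subset\R^j$, $j\ge2$, are convex bodies in isotropic position and $\lambda=C\log^2j$, then $\vol(\lambda K\cap T)\ge0.99\vol(T)$.

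Take $T=-K$. By linear invariance, a uniform point $U$ of any convex body $K$ with centroid $0$ lies in the symmetric body $\lambda(K\cap-K)$ with probability at least $0.99$. Borell's lemma \cite{Borell} states that if a symmetric convex set has probability $a>1/2$ under a log-concave law, then the complement of its $t$-dilate has probability at most $((1-a)/a)^{(t+1)/2}$ for $t\ge1$. Hence, in dimension $N-1$,
\begin{equation}\label{eq:BK}
\mathbb P\{-U\notin t\lambda K\}\le e^{-t}\qquad(t\ge1),\qquad\lambda=C\log^2N .
\end{equation}
For $N=2$ this is trivial.

\begin{lemma}\label{lem:public}
For $0<\g\le1/2$ there are a fixed measure $\nu$ and a $\g$-stable family $H_X\equiv X+\nu$ with $|\nu|\le CN\g^{-1}\log^4(nN/\g)$.
\end{lemma}

\begin{proof}
Regard measures as elements of the dual space $V^*$. They form a polyhedral cone $\mathcal C$, in which the probability measures form a polytope $K$ of dimension $N-1$. Let $\mu$ be a probability measure representing the centroid of $K$. By triangulating $\mathcal C$, choose measurably a measure $s(u)$ representing each $u\in\mathcal C$.

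Let $W,W'$ be independent points of $\mathcal C$ with density $\varphi(w)$ proportional to $e^{-\g w(1)/2}$. Then $\varphi(w+\one_x)\ge e^{-\g/2}\varphi(w)$ for all $w\in V^*$ and $x\in\Omega$. The density of $W-W'$ inherits this inequality. Being even, it satisfies the same inequality with $-\one_x$. So for any $m>0$ the law of
$$
u=X+m\mu+W-W'
$$
is $\g$-stable, and $\E u=X+m\mu$.

Write $W'=\Gamma U$, where $U$ is uniform in $K$ and $\g\Gamma/2$ has the Gamma law with shape $N$. We have $\Gamma\le4(N+t)/\g$ with probability at least $1-e^{-t}$. By \eqref{eq:BK}, with the same probability $\mu-U\in t\lambda(K-\mu)$, which implies $(t\lambda+1)\mu-U\in\mathcal C$. With $m=4(t\lambda+1)(N+t)/\g$ we conclude that $\mathbb P\{u\notin\mathcal C\}\le2e^{-t}$.

Put $r_X=\E[u\,\one_{\{u\notin\mathcal C\}}]\in V^*$. For the functions $G_i$ of Lemma~\ref{lem:anchor}, the Cauchy--Schwarz inequality gives $|r_X(G_i)|\le C(n+m)e^{-t/2}$. This is at most $\g/4$ for $t=C\log(nN/\g)$. Define
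$$
H_X=\E\big[s(u)\one_{\{u\in\mathcal C\}}\big]+\sum_{i=1}^N\big(1+r_X(G_i)\big)\one_{a_i}.
$$
Both terms are $\g$-stable measures. The first represents $X+m\mu-r_X$ and the second represents $\pi+r_X$. Take $\nu=m\mu+\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}(a)]
For pure privacy, normalize the family of Lemma~\ref{lem:public} with $\g=\e/2k$. For approximate privacy, use it as $H^L$ in Proposition~\ref{prop:cascade}, with the steps of Lemma~\ref{lem:peel} and $\Lambda=CN\log^4(nN/\g)$. Condition \eqref{eq:gamma} holds for some $\g$ with $1/\g=\tilde O(1/\e+kN/n\e^2)$.
\end{proof}

\section{Polynomial time}\label{s:time}

The truncated potential is not convex, and we do not know how to sample from it efficiently. We now build a peeling step from convex potentials. It uses random stopping, as in Liu and Talwar \cite{LT}, and a volume argument of the kind used for outlier removal in \cite{DV}.

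\begin{lemma}[Convex peeling]\label{lem:convex}
For $0<\g\le1/2$, the construction below gives a peeling step of level $\g$ and cost $CN^4\log^3(nN/\g)$.
\end{lemma}

\begin{proof}
\emph{Construction.} Put $\eta=(\g/nN)^{C_0}$ with a large constant $C_0$, and let
$$J=1+N\log_2(2N/\eta),\qquad\tau=16NJ/\g .$$
For $A\subset\Omega$, let $\omega=1$ on $A$ and $\omega=\eta$ off $A$. Denote by $M_A$, $P_{X,A}$, $h_{X,A}$ and $\nu_{X,A}$ the objects of Proposition~\ref{prop:refined} for these weights and the dataset $X_A$. Starting from $A=\Omega$, repeat the following trial.
\begin{quote}
With probability $\eta$, stop. Otherwise draw $F\sim P_{X,A}$. If $\omega F$ attains its maximum in $A$, then with probability $\exp(-X_A(F)/\tau M_A(F))$ \emph{cut}: replace $A$ by $A'=\{y\in A:F(y)\le M_A(F)/2N\}$.
\end{quote}
After stopping, keep $A$ with probability
$$
\theta(|X_A|),\qquad\text{where}\quad\theta(j)=\big(1+\eta^{-1}e^{-j/\tau}\big)^{-1},
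$$
and otherwise replace it by the empty set. The result has law $Q_X$. With $A$ denoting the set at the stopping time, define
$$
H_X=\E\big[\theta(|X_A|)\max(|X_A|,\tau)\,h_{X,A}\big]+\pi/2n .
$$

\emph{Number of cuts.} Let $D_A=\{G\in V:|G|\le1\text{ on }A,\ |G|\le2N/\eta\text{ on }\Omega\}$. At a cut, rescale $F$ so that $M_A(F)=F(y^*)=2N$, where $y^*\in A$. Then $D_{A'}$ contains $D_A$ and $\pm F$. Slice $V$ according to the value of $G(y^*)$, and let $v$ be the volume of the central slice of $D_A$. This is the largest slice, by Brunn's theorem, so $\vol D_A\le2v$. The double cone over it with vertices $\pm F$ has volume $4v$. So every cut at least doubles the volume. Since $D_A\subset(2N/\eta)D_\Omega$, at most $J$ sets are visited.

\emph{Stability.} Let $q(A,A')$ be the probability that one trial cuts $A$ to $A'$, and let $q(A)=\sum_{A'}q(A,A')$. A trial uses only the direction of $F$, and its acceptance probability is $(1/\tau)$-stable. So $q(A,A')$ is $(5N/\tau)$-stable. The process leaves $A$ for $A'$ with probability $q(A,A')/(\eta+q(A))$, and stops at $A$ with probability $\eta/(\eta+q(A))$. Hence the law of the set at the stopping time is $(10NJ/\tau)$-stable. Each of $\theta(|X_A|)$, $1-\theta(|X_A|)$ and $\max(|X_A|,\tau)$ is $(1/\tau)$-stable, and $h_{X,A}$ is $(4N/\tau)$-stable. Thus $Q_X$ and $H_X$ are $\g$-stable.

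\emph{Cost.} By Markov's inequality, a cut removes at most $2NX_A(F)/M_A(F)$ records. A cut for which this exceeds $4N\tau\log(1/\eta)$ has probability at most $\eta^2$ in each trial, and so at most $\eta$ for each visited set. The final replacement removes on average at most
$\max_j\,j\min(1,\eta^{-1}e^{-j/\tau})\le\tau\log(1/\eta)$
records. The expected total is at most
$$J\big(5N\tau\log(1/\eta)+\eta n\big)\le CN^4\g^{-1}\log^3(nN/\g).$$

\emph{Statistics.} If $X_A(F)<\tau M_A(F)$ and $y^*\in A$, the cut is accepted with probability at least $1/e$. So \eqref{eq:nu} gives $|\nu_{X,A}|\le6\tau(\eta+q(A))$. Multiplying by the probability of stopping at $A$ and summing over the visited sets, we get $\E|\nu_{X,A}|\le6\tau\eta J$ at the stopping time. For $G\in V$ with $\|G\|_\infty\le1$,
$$
\big|\,|X_A|\,h_{X,A}(G)-X_A(G)\big|\le2|\nu_{X,A}|,
$$
and $\theta(j)(\max(j,\tau)-j)\le e\eta\tau$ for all $j$. Therefore the functional
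$$r=H_X-\pi/2n-\E[\theta(|X_A|)X_A]$$
satisfies $|r(G_i)|\le15\tau\eta J\le1/2n$, if $C_0$ is large. By Lemma~\ref{lem:anchor}, $r+\pi/2n$ is represented by $\sigma_X=\sum_i(r(G_i)+1/2n)\one_{a_i}$. This is a measure of mass at most $N/n$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}(b)]
Apply Proposition~\ref{prop:cascade} with the steps of Lemma~\ref{lem:convex} and the basic rule with $\tau_0=2N/\g$. As $\g_\ell\ge\g/2n$, the cost is $CN^4\log^3(nN/\g)$, and \eqref{eq:gamma} holds with $1/\g=\tilde O(1/\e+kN^4/n\e^2)$. This gives the stated number of phantoms.

One run of the cascade produces a random weighted combination of $\pi$, the densities $h_{X^\ell,A}$, and the normalized basic rule for $X^L$. Its expectation is $R_X$. The weights are explicit, and their sum has a known polynomial bound $w$. Choose a component with probability equal to its weight divided by $w$, and restart if none is chosen. A draw from the chosen component has law $h_X$. The expected number of restarts is at most $w/n$, and each peeling step takes $1/\eta$ trials on average.

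By homogeneity, every draw needed here reduces to a uniform point of the convex body $\{F\in V_+:\psi(F)\le1\}$ or $\{f\in V_0:\psi(f^\circ)\le1\}$, where $\psi$ is an explicit potential with $\eta\tau\max F\le\psi(F)\le(2n+\tau)\max F$ on $V_+$. Take $V_0=\{f:f(a_1)=0\}$ and use the coordinates $F(a_i)$. By Lemma~\ref{lem:anchor}, each body then lies between two known balls whose radii have polynomial ratio. Such a body can be sampled to total variation error $\zeta'$ in time polynomial in its dimension, this ratio and $\log(1/\zeta')$ \cite{LV}. It remains to truncate the geometric waiting times and to divide the error $\zeta$ among the draws.
\end{proof}

\section{Lower bounds}

If $k$ draws are $\e$-differentially private, then considering the output $(y,\dots,y)$ shows that $h_X\le e^\g h_{X'}$ with $\g=\e/k$ when $X,X'$ differ in one record. Replacing $m$ records therefore changes $h_X$ by a factor at most $e^{m\g}$. In this section we write $H_X=(n+|\nu_X|)h_X$, so that $H_X\equiv X+\nu_X$.

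\subsection{Marginals}

We hide about $p^{d-1}$ secrets, of about $p$ bits each, in the data. Then we show that a synthetic record must often correlate with one of them. Combining many small problems in this way is familiar from \cite{BUV}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{The data.} Let $q=\lfloor p/4\rfloor$, and let $b$ be the largest power of two not exceeding $\beta p/d$, where $\beta\le1/8$ is a small absolute constant. Set aside $d-1$ blocks of $b$ pairs of coordinates, a last block of $q$ pairs, and one more coordinate $y(p)$. The half-differences within the pairs give vectors $v_1(y),\dots,v_{d-1}(y)\in\{0,\pm1\}^b$ and $v(y)\in\{0,\pm1\}^q$. Let $\phi(y)=(1-y(p))/2$. With $\mathcal H$ a Hadamard matrix of order $b$ and $r=b^{d-1}$, put
$$
u(y)=\bigotimes_{i<d}\frac{\mathcal Hv_i(y)}b\in\R^r,\qquad\text{so that}\quad\|u\|_2\le\|v_1\|_2/\sqrt b\le1 .
$$
Let $Z$ be a $q\times r$ matrix of independent random signs, with columns $z_j$. For each $j$ choose a point $c_j$ of the cube at which $\phi=1$, $u$ is the $j$th basis vector, and $v=z_j$. This is done by letting the $v_i$ be rows of $\mathcal H$.

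Put $\kappa=0.02$, $c_1=\kappa^2/800$ and $m=\lfloor c_1q/2\g\rfloor$. Since $N\ge(p/d)^d$, we have $c_dN/\g\le rm\le N/\g\le n$ for large $p$. Let $X$ consist of $m$ copies of each $c_j$ and $n-rm$ copies of $o=(1,\dots,1)$. We assume $\tau\le rm/100$ and derive a contradiction.

\emph{The test polynomial.} Let $P(y)=\langle Zu(y),v(y)\rangle/q$. It has degree at most $d$, and $P(c_j)=1$, $P(o)=0$. Let $u'$ be $u$ with the entries of modulus above $\kappa$ replaced by zero. By the mean central limit theorem \cite{Gold}, independent signs $\epsilon_j$ satisfy
$$
\E\Big|\sum_ju'_j\epsilon_j\Big|\le\sqrt{2/\pi}\,\|u'\|_2+\frac{\sum_j|u_j'|^3}{\|u'\|_2^2}\le0.82\qquad(u'\ne0).
$$
The vector $u$ takes at most $3^{\beta p}$ values, and the rows of $Z$ are independent and subgaussian. If $\beta$ is small, Bernstein's inequality and a union bound show that with probability at least $1/2$, all these values satisfy
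\begin{equation}\label{eq:good}
\|Zu\|_2\le1.01\sqrt q\,\|u\|_2,\qquad\|Zu'\|_1\le0.85\,q .
\end{equation}

Assume \eqref{eq:good}. Let $W(y)=n_1/2b+n_2/2q$, where $n_1$ and $n_2$ count the coordinates equal to $-1$ in the first and the last block. Then $W$ is affine, $0\le W\le2$, and
$$
|P|\le1.01\,\frac{\|v_1\|_2}{\sqrt b}\cdot\frac{\|v\|_2}{\sqrt q}\le1.01\min(1,W).
$$
The statistic $(1-\phi)W$ has degree two and vanishes on $X$, so $H_X((1-\phi)W)\le2\tau$. Also $H_X(P)\ge rm-1.01\tau$. Hence
\begin{equation}\label{eq:flag}
H_X(\phi P)\ge rm-3.03\,\tau,\qquad\text{while}\qquad H_X(\phi)\le rm+\tau .
\end{equation}
Let $E_j=\{y:|\langle z_j,v(y)\rangle|>\kappa q/20\}$ and $E=\bigcup_jE_j$. Since $\|u-u'\|_1\le1/\kappa$, we have $P\le0.85+0.05$ outside $E$. Thus $P\le0.9+0.11\cdot\one_E$ everywhere, and \eqref{eq:flag} gives $H_X(\phi\one_E)\ge0.55\,rm$. As $|H_X|\le1.01n$, averaging over $Z$ yields
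\begin{equation}\label{eq:often}
\E h_X(\phi\one_E)\ge rm/4n .
\end{equation}

\emph{Privacy.} Let $X^j$ be the dataset obtained when $z_j$ is replaced by a fixed sign vector. It is independent of $z_j$ and differs from $X$ in at most $m$ records. Also $h_{X^j}(\phi)\le1.01\,rm/n$. By Hoeffding's inequality, a fixed point lies in $E_j$ with probability at most $2e^{-c_1q}$. Therefore
$$
\E h_X(\phi\one_E)\le e^{m\g}\sum_j\E h_{X^j}(\phi\one_{E_j})\le2.02\,r\,e^{-c_1q/2}\cdot\frac{rm}n .
$$
Since $r\le p^{d-1}$, this contradicts \eqref{eq:often} for large $p$.
\end{proof}

\subsection{Arbitrary statistics}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
By the Kiefer--Wolfowitz theorem \cite{KW}, there are a probability measure $\mu$ on $\Omega$ and an $L^2(\mu)$-orthonormal basis $(F_i)$ of $V$ with $\sum_iF_i^2\le N$ on $\Omega$, with equality $\mu$-almost surely. Put $K(x,y)=N^{-1}\sum_iF_i(x)F_i(y)$. For $z\sim\mu$ and any $y$,
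$$
|K|\le1,\qquad K(z,z)=1,\qquad\E K(z,y)=1/N,\qquad\E K(z,y)^2\le1/N .
$$
Let $\ell=\log(2|\Omega|)$, $r=\lfloor c_0^2N/\ell\rfloor\ge1$, $m=\lfloor1/\g\rfloor$ and $n=rm$, where $c_0$ is a small constant. Let $X$ consist of $m$ copies of each of $r$ independent points $z_j\sim\mu$, and let $P=\sum_jK(z_j,\cdot)\in V$. Then $\E X(P)\ge n$. By Bernstein's inequality and a union bound, $\E\|P\|_\infty\le C\ell$.

Write $K=K'+K''$, where $K''$ keeps the values of modulus above $c_0/\ell$. For every $y$ we have $r\,\E|K''(z,y)|\le r\ell/(c_0N)\le c_0$, and so $r\,|\E K'(z,y)|\le2c_0$. Bernstein's inequality now gives
$$
\E\max_y\Big|\sum_jK'(z_j,y)\Big|\le2c_0+C\big(\sqrt{r\ell/N}+c_0\big)\le Cc_0 .
$$
Replacing the copies of $z_j$ by a fixed point changes $h_X$ by a factor at most $e$ and makes it independent of $z_j$. Hence $\sum_j\E h_X(|K''(z_j,\cdot)|)\le ec_0$. For small $c_0$ we get $\E h_X(P)\le1/4$.

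On the other hand, $|h_X(P)-X(P)/n|\le2\tau\|P\|_\infty/n$. So $3/4\le C\ell\tau/n$, and $\tau\ge cn/\ell\ge cN/(\g\ell^2)$.
\end{proof}

\subsection{Approximate privacy}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $P,Q$ be the laws of the $k$ draws for two datasets $X,X'$ that differ in one record. Where $P>e^{2\e}Q$, we have $(\sqrt P-\sqrt Q)^2\le P-Q\le2(P-e^\e Q)$, and the right side sums to at most $2\delta$. The same holds with $P,Q$ exchanged. Hence
$\|\sqrt P-\sqrt Q\|_2^2\le4\delta+(e^\e-1)^2\le6\e^2$.
The affinity $\sum\sqrt{PQ}$ is multiplicative under products, so
\begin{equation}\label{eq:hel}
\big\|\sqrt{h_X}-\sqrt{h_{X'}}\big\|_2\le3\e/\sqrt k .
\end{equation}

(a) Let $X$ consist of $n$ copies of one point. Some other point $y$ has $h_X(y)\le2\tau/Nn$. Move $m=\lceil9\tau/N\rceil\le10\tau/N$ records to $y$, obtaining $X'$. Then $h_X(y)\le m/4n$ and $h_{X'}(y)\ge m/1.1n$. Applying \eqref{eq:hel} $m$ times gives $c\sqrt{m/n}\le m\e/\sqrt k$, that is, $m\ge ck/n\e^2$. Group privacy for the first draw gives
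$$m/1.1n\le e^{m\e}(m/4n+m\delta)\le e^{m\e}m/2n,$$
that is, $m\ge c/\e$. The claim follows since $\tau\ge mN/10$.

(b) Let $M=\lfloor n/10\tau\rfloor$. Let $\Omega$ consist of the points
$$\alpha_0=(0,0),\quad\alpha_1=(1/M,0),\quad\beta_0=(0,1),\quad\beta_1=(1,1),$$
and let $V$ be the affine functions. For $0\le i\le T=\lfloor(n-1)/M\rfloor$, let $X_i$ have $iM$ records at $\alpha_1$, one at $\beta_0$, and the rest at $\alpha_0$. Moving the one record from $\beta_0$ to $\beta_1$ produces the statistics of $X_{i+1}$. So, for an oblivious rule, \eqref{eq:hel} applies to $h_{X_i}$ and $h_{X_{i+1}}$.

The first coordinate shows that $H_{X_0}(\alpha_1)\le M\tau\le n/10$. The second shows that $H_{X_T}(\beta_1)\le1+\tau$, and then the first gives
$$H_{X_T}(\alpha_1)\ge M(T-1-\tau)\ge n-3M\tau\ge0.7n .$$
Thus $h(\alpha_1)$ goes from at most $0.1$ to at least $0.6$ in $T\le20\tau$ steps. By \eqref{eq:hel}, $\tau\ge c\sqrt k/\e$.
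\end{proof}

\end{document}
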